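# The Minimax Cost of Weak Posterior Rank for Latent-State Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment effects within the states of a hidden Markov model (HMM) can be unmixed from state posteriors when the posterior Gram matrix has smallest eigenvalue at least $\kappa>0$. Lan, Kallus and Chou (2026) give an estimator with a pointwise error bound of order $1/(\kappa\sqrt n)$, plus a remainder quadratic in the HMM error. We determine how far such guarantees can be improved.

We assume treatment-effect sufficiency, bounded outcomes, and histories longer than a constant. The $K$-state HMM is stationary on a fixed finite alphabet, with uniformly positive probabilities and a uniformly invertible transition matrix. Its states have activity rates at least $g$ apart. For small $g$ and $g^{2K-2}\le\kappa\le g^2$, we find the minimax risk up to constants, both over all estimators and over estimators linear in the outcomes.

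At $g=\sqrt\kappa$, with no external histories and the other design quantities fixed, constant accuracy takes order $\kappa^{-1}$ units if the HMM is known and $\kappa^{-K}$ if it is unknown. Linear estimators, which include orthogonal unmixing, need $\kappa^{-K-1}$. No linear estimator removes the quadratic remainder, but a nonlinear one does.

## 1 Introduction

An intervention may help people in one unobserved state and do nothing for them in another. Lan, Kallus and Chou (2026), henceforth LKC, estimate such effects by fitting an HMM to pre-treatment histories and unmixing an experiment with the fitted posteriors. With $n$ units, assignment variance $v$, and posterior Gram eigenvalues at least $\kappa$, their orthogonal estimator has error

$$
O_p\!\left(\frac{n^{-1/2}+r_\eta^2+r_\eta r_B}{v\kappa}\right). \tag{1}
$$

Here $r_\eta$ and $r_B$ are the error rates of the HMM and of the correction coefficient.

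This bound holds at a fixed model, so its constant may hide further dependence on $\kappa$. That matters because the Gram eigenvalue is the diagnostic LKC use to judge whether unmixing is feasible. We ask what a given eigenvalue guarantees, and whether a better correction could remove the quadratic term.

We prove three results under the assumptions of Section 3, in the range stated in the abstract.

- **Minimax risk.** Theorem 4.3 gives matching bounds jointly in posterior rank, state separation, experiment size, external sample size, history length, assignment probability and effect size.
- **Linear estimators.** Theorem 4.4 shows that linearity in the outcomes adds exactly a quadratic remainder to the minimax error. This covers hard assignment, soft weighting, plain unmixing and orthogonal unmixing, however the HMM is fitted to the histories.
- **Cost of the score correction.** Proposition 5.2 gives correctly specified models in which the LKC correction inflates the asymptotic variance by an arbitrarily large factor.

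The table shows the case of activity gaps $\sqrt\kappa$, no external histories, and fixed history length, assignment probability and effect size. Risks are capped at a constant.

| Setting | Minimax mean squared error | Units for constant accuracy |
|---|---|---|
| HMM known | $(n\kappa)^{-1}$ | $\kappa^{-1}$ |
| HMM unknown | $(n\kappa^{K})^{-1}$ | $\kappa^{-K}$ |
| HMM unknown, linear estimators | $(n\kappa^{K})^{-1}+(n\kappa^{K+1})^{-2}$ | $\kappa^{-K-1}$ |

The exponent grows with $K$ because the Gram matrix measures only how well the *past* reveals the state. Learning the model also depends on how well the *future* reveals it. We construct chains that meet the first requirement while making the second as hard as the state separation allows.

## 2 Related Works

**Stepwise Latent-Class Estimation.** Bolck et al. (2004) and Bakk and Kuha (2018) relate separately fitted classes to external variables. Kurbucz (2026) treats class probabilities as supplied and calibrated. We take the estimand, the sufficiency assumption and the rank condition from LKC, and study finite-sample risk when the posteriors must be learned.

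**Weakly Separated Hidden States.** Abraham et al. (2023) obtain minimax rates for the parameters of two-state HMMs. For $K=2$, our first-stage rate recovers their inverse-cube dependence on separation. Pham et al. (2026) prove inverse inequalities for Gaussian HMMs, with sharp separation exponent $2K-1$ for state probabilities when all centers cluster. The same exponent appears in our first-stage rate at the endpoint $\kappa=g^{2K-2}$. Neither work studies treatment effects or gives rates in terms of posterior rank.

**Proxy Moments.** Mazaheri et al. (2025) show that a mixture of treatment effects can be identified under weaker conditions than the full latent model. Our gap between linear and nonlinear estimation is a quantitative relative of that distinction, for effects attached to labeled states.

**Techniques.** We use the observable-operator representation of Hsu et al. (2012). Identification from distinct emissions and an invertible transition matrix is due to Alexandrovich et al. (2016). Moment matching and interpolation are standard for mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and changing the last diagonal entry of a Jacobi matrix is a classical quadrature device (Golub, 1973). Appendix A adapts a matrix-product argument of Bochi (2003). The linear lower bound follows the principle that linear rules cannot exploit a nonconvex parameter set (Donoho et al., 1990).

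## 3 Latent-State Treatment Effects and Their Minimax Risk

Fix $K,d\ge2$ and $\alpha>0$. A stationary chain $Z_1,\dots,Z_T$ on $\{1,\dots,K\}$ has transition matrix $P$ and stationary row vector $\pi$. State $s$ emits $o\in\{0,\dots,d-1\}$ with probability $f_s(o)$. The symbol $0$ means inactivity, so the activity rate is $\theta_s=1-f_s(0)$.

Write $\eta=(P,f)$, and let $H$ be the observed history. Let $q(H)$ be the posterior row vector of $Z_T$, and put $Q=\mathbb E[q(H)^\top q(H)]$.

**Assumption 3.1 (History model).** The parameter $\eta$ lies in the compact set $\mathcal H$ defined by

$$
P_{ss'}\ge\alpha,\quad f_s(o)\ge\alpha,\quad |\det P|\ge\alpha,\quad
\theta_{s+1}-\theta_s\ge g,\quad \lambda_{\min}(Q)\ge\kappa .
$$

States are thus labeled by activity, as in the simulations of LKC.

**Assumption 3.2 (Experiment).** Treatment $A\sim\mathrm{Bernoulli}(e)$ has known $e\in(0,1)$ and is independent of the states, history and potential outcomes. We observe $Y=Y(A)$, with $|Y(0)|,|Y(1)|\le1$. For some $\tau\in[-D,D]^K$, where $0<D\le1$,

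$$
\mathbb E[Y(1)-Y(0)\mid Z_T,H]=\tau_{Z_T}.
$$

The data are $n\ge1$ independent copies of $(H,A,Y)$ and $N\ge0$ further independent histories. Put

$$
v=e(1-e),\qquad M=(n+N)T,\qquad r=\min\{1,(M\kappa g^{2K})^{-1/2}\}.
$$

Let $R=\inf_{\hat\tau}\sup\mathbb E\|\hat\tau-\tau\|^2$, with the supremum over all laws satisfying both assumptions. Define $R_{\rm lin}$ by restricting to *linear estimators*

$$
\hat\tau=w_0+\sum_{i=1}^n w_iY_i .
$$

The vectors $w_i$ may depend arbitrarily on all histories, all assignments and independent randomness.

**Comparison with Prior Work.** The hard, soft and plug-in estimators of LKC are linear in this sense. So is their orthogonal estimator. Its correction coefficient is jointly linear in the outcomes and the plug-in estimate, and its other factors do not involve outcomes. The same holds for their outer-product and ridge variants.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $(K,d,\alpha)$. Unmarked norms are Euclidean or operator norms.

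## 4 Estimation

### 4.1 A Fixed Window Suffices

Let $W_o=P\,\mathrm{diag}(f_1(o),\dots,f_K(o))$. For a word $h=o_1\cdots o_j$, put

$$
W_h=W_{o_1}\cdots W_{o_j},\qquad p(h)=\pi W_h\mathbf 1,\qquad \mu(h)=\pi W_h\tau .
$$

With $\Theta=\mathrm{diag}(\theta)$, we have $P=\sum_oW_o$ and $P\Theta=\sum_{o\ne0}W_o$.

**Lemma 4.1 (Posterior rank is visible in a fixed window).** There is $L=L(K,d,\alpha)$ such that, for every $T$ and $\eta\in\mathcal H$, the matrix $U$ with rows $\pi W_h$, $|h|=L$, has smallest singular value at least $c\sqrt\kappa$.

The usual filter-forgetting bound would require a window of order $\log(1/\kappa)$. Appendix A removes this dependence, which lets our bounds match up to constants.

From now on, $p$ and $\mu$ are vectors indexed by words with $L\le|h|\le L+K^3$, and $T\ge T_0:=2(L+K^3)$. Let $\hat p(h)$ be the relative frequency of $h$ among all windows of its length in all histories. Let

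$$
\hat\mu(h)=\frac1{nv}\sum_{i=1}^n(A_i-e)Y_i\,\mathbb 1\{H_i\text{ ends in }h\}.
$$

### 4.2 Three Estimators

Let $\hat\eta$ minimize $\|p_{\eta'}-\hat p\|$ over $\eta'\in\mathcal H$. Write $\hat P,\hat\theta,\hat U$ for its associated quantities and $\hat U^+$ for the pseudoinverse.

**Window unmixing.** Set $\hat\tau^{\rm win}=\hat U^+(\hat\mu(h))_{|h|=L}$.

**Joint fitting.** Let $\hat\tau^{\rm joint}$ be the effect component of a minimizer of

$$
\|p_{\eta'}-\hat p\|+\|\mu_{\eta',\tau'}-\hat\mu\|
\quad\text{over }(\eta',\tau')\in\mathcal H\times[-D,D]^K.
$$

**Interpolated unmixing.** Define the polynomials

$$
\hat\chi(x)=\det(I-x\hat P^{-1}),\qquad
\hat\rho(x)=\frac{1-\hat\chi(x)^K}{x},\qquad
\hat\ell_k(x)=\prod_{l\ne k}\frac{x-\hat\theta_l}{\hat\theta_k-\hat\theta_l}.
$$

Treating the $W_o$ as noncommuting symbols, expand

$$
\Lambda_k=\hat\ell_k\Big(\hat\rho\big(\textstyle\sum_oW_o\big)\sum_{o\ne0}W_o\Big)=\sum_{|w|\le K^3}c_{kw}W_w .
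$$

The coefficients depend only on $\hat\eta$. Set

$$
\hat\tau_k^{\rm int}=\sum_{|h|=L}\sum_w(\hat U^+)_{kh}\,c_{kw}\,\hat\mu(hw).
$$

This isolates state $k$ twice, once through $h$ and once through $w$. Contamination from another state is then of second order. Both unmixing estimators are linear.

**Proposition 4.2 (Upper bounds).** Under Assumptions 3.1 and 3.2, with $T\ge T_0$,

$$
\mathbb E\|\hat\tau^{\rm joint}-\tau\|^2\le\frac{C}{nv\kappa g^{2K-2}}.
$$

If $r<1$, then also

$$
\mathbb E\|\hat\tau^{\rm win}-\tau\|^2\le\frac C{nv\kappa}+CD^2r^2,\qquad
\mathbb E\|\hat\tau^{\rm int}-\tau\|^2\le\frac C{nv\kappa g^{2K-2}}+CD^2r^4 .
$$

### 4.3 Minimax Rates

**Theorem 4.3 (Minimax risk).** There are $\alpha_0,g_0>0$, depending only on $K$ and $d$, with the following property. Suppose that

$$
\alpha\le\alpha_0,\qquad g\le g_0,\qquad g^{2K-2}\le\kappa\le g^2,\qquad T\ge T_0. \tag{2}
$$

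Then, for all $n,N,e,D$,

$$
R\asymp\min\left\{D^2,\ \ \frac1{nv\kappa}+D^2r^2,\ \ \frac1{nv\kappa g^{2K-2}}\right\}. \tag{3}
$$

If $\eta$ is given to the estimator, the minimax risk is $\asymp\min\{D^2,(nv\kappa)^{-1}\}$. The minimax mean squared error for estimating $\eta$ from the histories is $\asymp r^2$.

**Theorem 4.4 (Linear minimax risk).** Under (2), for all $n,N,e,D$,

$$
R_{\rm lin}\asymp R+D^2r^4 .
$$

Moreover, every linear estimator has error at least $cDr^2$ with probability at least $c$ under some law in the class. This remains true after clipping it to $[-D,D]^K$.

Appendix B proves the upper bounds, and Appendices C and D prove the lower bounds.

Since $r$ is the optimal HMM error, Theorem 4.4 says that linear estimators cannot avoid a remainder of the form $r_\eta^2$. The theorems do not contradict (1), but they show that its constant is not uniform. They also show when separate fitting loses nothing: the known-model rate is recovered once $M\ge nvD^2g^{-2K}$.

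The range of $\kappa$ in (2) is the natural one for states separated on a single scale. The other conditions in Assumption 3.1 already force $\lambda_{\min}(Q)\ge cg^{2K-2}$. For binary histories whose activity rates span $O(g)$, we have $\lambda_{\min}(Q)=O(g^2)$. Appendix B.4 checks both facts.

## 5 A Least Favorable Family

### 5.1 Construction

Index auxiliary coordinates by $0,\dots,K-1$, with basis vectors $\mathbf e_j$. For $t\in[-1,1]$, let $J_t$ have ones on the two diagonals adjacent to the main diagonal, $t$ in position $(K-1,K-1)$, and zeros elsewhere. This Jacobi matrix has simple eigenvalues $u_1<\dots<u_K$ in $[-2,2]$. Its eigenvectors have nonzero first and last coordinates.

Let row $s$ of $\Phi$ be the eigenvector for $u_s$ whose coordinate $0$ equals one. Let $\pi_s$ be the inverse of its squared norm. Then $\Phi^{-1}=\Phi^\top\mathrm{diag}(\pi)$, and

$$
\Phi\mathbf e_0=\mathbf 1,\qquad \Phi\mathbf e_1=u,\qquad
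\pi\Phi=\mathbf e_0^\top,\qquad \mathrm{diag}(u)\Phi=\Phi J_t. \tag{4}
$$

For $0<\lambda\le1/20$, $0<\varepsilon\le1/4$ and $\varepsilon\le\beta\le1$, define

$$
B=\mathbf e_0\mathbf e_0^\top+\lambda\sum_{j=1}^{K-1}\mathbf e_j\mathbf e_j^\top
+\lambda\beta\sum_{j=1}^{K-2}\mathbf e_j\mathbf e_{j+1}^\top,
\qquad P=\Phi B\Phi^{-1},\qquad \theta_s=\frac{1+\varepsilon u_s}2 .
$$

Given activity, all nonzero symbols are equally likely. Call this model $\eta_t$, and write its filter in the coordinates $m=q\Phi$.

The superdiagonal of $B$ carries each observation into every filter coordinate, which supplies posterior rank. Information about $t$ must travel the other way, from coordinate $K-1$ down to coordinate $0$. It loses a factor $\varepsilon$ at each step.

**Lemma 5.1 (Hidden perturbation).** Under (2), one can choose $\lambda$, $\beta$ and $\varepsilon\asymp g$ so that every $\eta_t$ lies in the interior of $\mathcal H$ and, after every history of any length,

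$$
|m_{K-1}|\le C\sqrt\kappa,\qquad
|\partial_tm_1|\le C\sqrt\kappa\,g^{K-1},\qquad
|\partial_t^2m_1|\le C\sqrt\kappa\,g^{K}. \tag{5}
$$

These constants depend only on $K$.

### 5.2 The Cost of the Orthogonal Correction

Let $\psi=q^\top(A-e)\{Y-(A-e)q\tau\}$ be the unmixing moment and $s^H$ the history score. Put $G_0=\mathbb E[\partial_\eta\psi]$ and $\mathcal I=\mathbb E[s^H(s^H)^\top]$. By the information identity, the limiting covariance of the LKC estimator is

$$
\Sigma^\perp=\mathrm{Var}\big\{(vQ)^{-1}(\psi+G_0\mathcal I^{-1}s^H)\big\}.
$$

When HMM error is negligible, plain unmixing has limiting covariance $\Sigma^{\rm pl}=\mathrm{Var}\{(vQ)^{-1}\psi\}$.

**Proposition 5.2 (Variance inflation).** Under (2), some law in the class has nonsingular $\mathcal I$ and

$$
\operatorname{tr}\Sigma^\perp\ge\frac{cD^2}{T\kappa g^{2K}},\qquad
\operatorname{tr}\Sigma^{\rm pl}\le\frac{4K}{v\kappa}.
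$$

At $g=\sqrt\kappa$ with $T,e,D$ fixed, the ratio is at least of order $\kappa^{-K}$. LKC observe that their correction acts as a Newton update on the experimental histories. It therefore gives up the precision of a much larger external sample, and the proposition quantifies that loss.

## 6 Discussion and Limitations

Posterior rank gives the cost of unmixing when the HMM is known. When the HMM must be learned, the same diagnostic can conceal a cost whose exponent grows with the number of states.

**Limitations and Assumptions.** The upper bounds use stationarity, a known $K$, and finite emissions without covariates. The lower bounds carry over to any larger model containing our family. For $K\ge3$ that family is nonreversible, and we make no claim for reversible chains alone. These are worst-case results and do not show that the empirical estimates of LKC are inaccurate.

**Computational Considerations.** The estimators use the class parameters and solve nonconvex problems of fixed dimension. Their constants grow quickly with $K$. They establish attainability and have not been tested numerically.

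**Future Work.** Proposition 4.2 also holds for $\kappa>g^2$, but we have not determined the minimax risk there. Sharp dependence on the mixing time is also open.

## Appendix A. Posterior rank in a fixed window

*Proof of Lemma 4.1.* Let $\mathcal Q$ be the set of filters $q(h)=\pi W_h/(\pi W_h\mathbf 1)$ over all finite words, including the empty word. Define $|z|_*=\sup_{\nu\in\mathcal Q}|\nu z|$. This is a norm, because $|z|_*^2\ge z^\top Qz\ge\kappa\|z\|^2$.

**One block.** For a word $h$ of length $j\ge1$ and a probability vector $\nu$, put $F_h(\nu)=\nu W_h/(\nu W_h\mathbf 1)$. Conditional on $h$, the hidden chain has transitions of the form $P_{ss'}b_{s'}/\sum_lP_{sl}b_l$, with time-dependent weights $b>0$ that do not depend on $\nu$. Each is at least $\alpha b_{s'}/\sum_lb_l$. Doeblin's contraction gives

$$
\|F_h(\nu)-F_h(\nu')\|_1\le2(1-\alpha)^j .
$$

For $\nu,\nu'\in\mathcal Q$, let $G=W_h\{I-\mathbf 1F_h(\nu')\}/(\nu W_h\mathbf 1)$. Every probability vector $\xi$ satisfies

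$$
\xi G=\frac{\xi W_h\mathbf 1}{\nu W_h\mathbf 1}\{F_h(\xi)-F_h(\nu')\}.
$$

The ratio is at most $1/\alpha$, since $W_h$ begins with $P$. Also, $F_h$ maps $\mathcal Q$ into itself. Hence

$$
(\nu-\nu')G=F_h(\nu)-F_h(\nu'),\qquad |Gz|_*\le\tfrac2\alpha|z|_*,\qquad \|G\|\le C(1-\alpha)^j. \tag{6}
$$

**Products of $K$ blocks.** By John's ellipsoid theorem, $|z|_*$ is within a factor $\sqrt K$ of $\|\Gamma z\|$ for some positive definite $\Gamma$. Work in an orthonormal basis where $\Gamma=\mathrm{diag}(\gamma_i)$. By (6), each entry $\gamma_iG_{ik}/\gamma_k$ of $\Gamma G\Gamma^{-1}$ is $O(1)$. It is $O((1-\alpha)^j)$ when $\gamma_i\le\gamma_k$.

An entry of a product of $K$ such matrices is a sum over paths of $K+1$ indices. The values $\gamma_i$ cannot decrease strictly along a whole path. Thus $G_1\cdots G_K$ has operator norm at most $C(1-\alpha)^j$ for $|\cdot|_*$. Choose $j$ to make this at most $1/4$, and set $L=Kj$.

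**Conclusion.** Split a word $h$ of length $L$ into $K$ blocks. For any word $h'$, iterating (6) gives

$$
q(h'h)-q(h)=\{q(h')-\pi\}G_1\cdots G_K .
$$

Therefore $|q(h'h)z|\le|q(h)z|+\frac12|z|_*$. By stationarity, filters of shorter words are averages of filters of length $L$. Taking suprema and using $p(h)\ge\alpha^L$,

$$
\sqrt\kappa\,\|z\|\le|z|_*\le2\max_{|h|=L}|q(h)z|\le2\alpha^{-L}\|Uz\|.\qquad\blacksquare
$$

## Appendix B. Upper bounds

### B.1 Sampling error

Assumption 3.2 gives $\mathbb E[(A-e)Y\mid H]=v\,q(H)\tau$. Thus $\hat\mu(h)$ is unbiased, with variance at most $1/(nv)$.

For $\hat p(h)$, reveal the $M$ state–observation pairs one at a time. Each changes the conditional expectation of the count of $h$ by at most $|h|+\sum_{j\ge0}(1-\alpha)^j$. There are at least $M/2$ windows, so Azuma's inequality makes $\sqrt M\{\hat p(h)-p(h)\}$ uniformly sub-Gaussian. Hence

$$
\mathbb E\|\hat\mu-\mu\|^2\le\frac C{nv},\qquad
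\mathbb E\|\hat p-p\|^j\le CM^{-j/2}\quad(1\le j\le2K+2). \tag{7}
$$

### B.2 Comparing two models

Take $(\eta,\tau)$ and $(\eta',\tau')$ in $\mathcal H\times[-D,D]^K$. Define

$$
a=\frac{\|p-p'\|}{\sqrt\kappa},\qquad b=\frac{\|\mu-\mu'\|}{\sqrt\kappa},\qquad
\zeta=\frac a{g^K},\qquad S=(U')^+U.
$$

Let $\omega(x)=\prod_l(x-\theta_l)$, $\omega_k(x)=\prod_{l\ne k}(x-\theta_l)$ and $\ell_k=\omega_k/\omega_k(\theta_k)$. Note that $|\omega_k(\theta_k)|\ge g^{K-1}$.

**Lemma B.1 (Inverse inequalities).**

1. For $|w|\le K^3$, $\|SW_w\mathbf 1-W'_w\mathbf 1\|\le Ca$ and $\|SW_w\tau-W'_w\tau'\|\le Cb$.
2. $\|S-I\|+\max_{j\ne k}|\ell_k(\theta'_j)|+\|\eta-\eta'\|\le C\zeta$.
3. $\|\tau-\tau'\|\le C(a+b)/g^{K-1}$.

*Proof.* **Part 1.** The vector $UW_w\mathbf 1-U'W'_w\mathbf 1$ has coordinates $p(hw)-p'(hw)$. Multiply by $(U')^+$ and use Lemma 4.1. The bound for $\tau$ is identical, with $\mu$ in place of $p$.

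By linearity, part 1 extends to combinations of words with bounded coefficients that are the same in both models. To use this, put

$$
\rho(x)=\{1-\det(I-xP^{-1})\det(I-x(P')^{-1})\}/x .
$$

This polynomial has degree $2K-1$ and bounded coefficients. By Cayley–Hamilton, $\rho(P)=P^{-1}$ and $\rho(P')=(P')^{-1}$. Thus $\Theta=\rho(P)\sum_{o\ne0}W_o$ is such a combination, with words of length at most $2K$. Since $2K^2\le K^3$, part 1 applies to $\omega(\Theta)=0$ and to $\omega_k(\Theta)$. It gives

$$
|\omega(\theta'_j)|\le Ca,\qquad
|S_{jk}\omega_k(\theta_k)-\omega_k(\theta'_j)|\le Ca,\qquad
|S_{jk}\omega_k(\theta_k)\tau_k-\omega_k(\theta'_j)\tau'_j|\le Cb. \tag{8}
$$

Call $j$ *stray* if $\theta'_j$ is at distance at least $g/3$ from every $\theta_l$. If some index is stray, the first bound in (8) gives $\zeta\ge c$. If none is, the ordering and gaps of the two sequences force $|\theta'_j-\theta_j|<g/3$ for every $j$.

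**Part 2.** Let $j\ne k$. If $|\theta'_j-\theta_k|\ge g/3$, then

$$
|\ell_k(\theta'_j)|=\frac{|\omega(\theta'_j)|}{|\theta'_j-\theta_k|\,|\omega_k(\theta_k)|}\le C\zeta .
$$

Otherwise some index is stray, and $|\ell_k(\theta'_j)|\le(4/3)^{K-1}\le C\zeta$. Since $\sum_k\ell_k=1$, the second bound in (8) now gives $\|S-I\|\le C\zeta$.

Applying part 1 to $W_o\omega_k(\Theta)$ and to $\omega_k(\Theta)$ shows that column $k$ of $SW_o-W'_oS$ is $O(a/g^{K-1})$. Hence $\|W_o-W'_o\|\le C\zeta$. This bounds $\|\eta-\eta'\|$, because $P=\sum_oW_o$ and $f_s(o)=(W_o)_{1s}/P_{1s}$.

**Part 3.** The last two bounds in (8) give

$$
|\tau'_j-\tau_k|\,|\omega_k(\theta'_j)|\le C(a+b).
$$

If $j$ is stray, or if $\theta_k$ is a nearest point to $\theta'_j$, then $|\omega_k(\theta'_j)|\ge(g/3)^{K-1}$. In either case $|\tau'_j-\tau_k|\le\Delta:=C(a+b)/g^{K-1}$.

If no index is stray, take $k=j$. If one is stray, all coordinates of $\tau$ lie within $2\Delta$ of each other, and each coordinate of $\tau'$ lies within $\Delta$ of one of them. So $\|\tau-\tau'\|_\infty\le3\Delta$. ∎

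### B.3 Risk of the estimators

*Proof of Proposition 4.2.* The joint fit satisfies $a+b\le2(\|\hat p-p\|+\|\hat\mu-\mu\|)/\sqrt\kappa$. Its bound follows from part 3 of Lemma B.1, (7) and $M\ge nv$.

For the other two estimators, take $\eta'=\hat\eta$ and put $\hat b=\|\hat\mu-\mu\|/\sqrt\kappa$. Then $a\le2\|\hat p-p\|/\sqrt\kappa$. When $r<1$, (7) gives $\mathbb E\zeta^j\le Cr^j$ for $1\le j\le2K+2$. Since $\hat\tau^{\rm win}=S\tau+O(\hat b)$, part 2 proves its bound.

For interpolation, $\sum_w|c_{kw}|\le Cg^{1-K}$. Evaluate $\Lambda_k$ at the true model, and let $\xi$ be row $k$ of $S\Lambda_k$. Then

$$
\hat\tau^{\rm int}_k=\xi\tau+O(\hat b\,g^{1-K}).
$$

At the fitted model, $\Lambda_k$ equals $\hat\ell_k(\hat\Theta)$, the projection on coordinate $k$. Part 1 therefore gives $\xi\mathbf 1=1+O(ag^{1-K})$.

Next apply part 1 to $\hat\chi(P)\omega_j(\Theta)$, with the two models exchanged. Its fitted version vanishes by Cayley–Hamilton. So column $j$ of $\hat\chi(P)$ is $O(ag^{1-K})$, and $\|\hat\chi(P)\|\le Cg\zeta$.

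At the true model, $\Lambda_k=\hat\ell_k(\Theta-\hat\chi(P)^K\Theta)$. Both this argument and $\Theta$ are bounded, and $\hat\ell_k$ has coefficients $O(g^{1-K})$. Thus

$$
\|\Lambda_k-\hat\ell_k(\Theta)\|\le Cg^{1-K}(g\zeta)^K\le C\zeta^K .
$$

For $j\ne k$, part 2, used in both directions, yields

$$
\xi_j=S_{kj}\hat\ell_k(\theta_j)+O\big((1+\zeta)\zeta^K\big)=O(\zeta^2+\zeta^{K+1}).
$$

Finally, $\xi\tau-\tau_k=(\xi\mathbf 1-1)\tau_k+\sum_{j\ne k}\xi_j(\tau_j-\tau_k)$. Hence

$$
|\hat\tau^{\rm int}_k-\tau_k|\le C(a+\hat b)g^{1-K}+CD(\zeta^2+\zeta^{K+1}).
$$

Square and take expectations. ∎

The upper bounds in Theorems 4.3 and 4.4 follow by choosing the best applicable estimator, including $\hat\tau=0$. With $\eta$ known, use $U^+$ in window unmixing. Part 2 and the boundedness of $\mathcal H$ give $\mathbb E\|\hat\eta-\eta\|^2\le Cr^2$.

### B.4 The range of the Gram eigenvalue

For any $z$, the number $\pi\omega_k(\Theta)z=\pi_k\omega_k(\theta_k)z_k$ is a bounded combination of terms $\pi W_hz$ with $|h|\le2K^2$. Each term equals $\mathbb E[\mathbb 1\{H\text{ ends in }h\}\,q(H)z]$, so it is at most $(z^\top Qz)^{1/2}$ in absolute value. Since $\pi_k\ge\alpha$, we get $\lambda_{\min}(Q)\ge cg^{2K-2}$.

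If $d=2$ and the activity rates span $O(g)$, each $W_o$ is within $O(g)$ of a multiple of $P$. Then $U$ is within $O(g)$ of a rank-one matrix, and Lemma 4.1 gives $\lambda_{\min}(Q)=O(g^2)$.

## Appendix C. Properties of the least favorable family

*Proof of Lemma 5.1.* Constants in this proof depend only on $K$. Put $\sigma_j=\varepsilon\beta^{j-1}$ and $\sigma=\sigma_{K-1}$. Let $X=1$ denote an active day and $X=-1$ an inactive day.

**Validity.** By compactness of $[-1,1]$, the weights $\pi_s$ and the gaps of $u$ are bounded below, and $\Phi,\Phi^{-1}$ are bounded. By (4),

$$
P\mathbf 1=\mathbf 1,\qquad \pi P=\pi,\qquad P=\mathbf 1\pi+O(\lambda),\qquad \det P=\lambda^{K-1}.
$$

Fix $\lambda=\lambda(K)$ small enough that $P_{ss'}\ge\pi_{s'}/2$. Since $\theta_s\in[1/4,3/4]$, the three conditions involving $\alpha$ hold strictly for small $\alpha_0$.

**Posterior rank.** Write $z=\Phi b$ with $b\in\mathbb R^K$. By (4), $\mathbb E[q(H)z]=b_0$. For $0\le l\le K-2$,

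$$
\mathbb E[X_{T-l}\,q(H)z]=\varepsilon\pi\,\mathrm{diag}(u)P^lz
=\varepsilon\mathbf e_1^\top B^lb=\lambda^l\sum_{j=1}^{l+1}\binom l{j-1}\sigma_jb_j .
$$

Each expectation is at most $(z^\top Qz)^{1/2}$ in absolute value. Solving this triangular system gives $\sigma_j|b_j|\le C(z^\top Qz)^{1/2}$. Therefore $\lambda_{\min}(Q)\ge c\sigma^2$.

Take $\varepsilon=C_1g$ with $C_1$ large, and require $g_0\le1/(4C_1)$. Set $\beta=1$ if $K=2$, and otherwise set

$$
\beta=\max\{\varepsilon,(\sqrt\kappa/g)^{1/(K-2)}\}.
$$

By (2), $\beta\le1$ and $C_1\sqrt\kappa\le\sigma\le C_1^{K-1}\sqrt\kappa$. The gap and rank conditions then hold strictly.

**Filter recursion.** The filter starts at $m=\mathbf e_0^\top$. By (4), its update is proportional to $mB(I+\varepsilon XJ_t)$. Put

$$
y_0=1,\quad y_1=\lambda m_1,\quad y_j=\lambda(m_j+\beta m_{j-1})\ \ (2\le j<K),\quad y_K=ty_{K-1}.
$$

The update is

$$
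m_j^+=\frac{y_j+\varepsilon X(y_{j-1}+y_{j+1})}{1+\varepsilon Xy_1},\qquad1\le j<K. \tag{9}
$$

We run (9) for *complex* $t$ with $|t|\le1/\varepsilon$. We claim that, after every history,

$$
|m_j(t)|\le2\sigma_j,\qquad |m_j(t)-m_j(0)|\le\gamma_j:=\sigma\varepsilon^{K-1-j}\qquad(1\le j<K). \tag{10}
$$

Both bounds hold initially. Suppose they hold before an update.

For the first bound, $|y_j|\le4\lambda\sigma_j$ for $1\le j<K$. Using $\varepsilon\le\beta$, $\varepsilon|t|\le1$ and $\varepsilon y_0=\sigma_1$, the numerator in (9) has modulus at most $(1+12\lambda)\sigma_j$. The denominator has modulus at least $1-4\lambda$. Since $\lambda\le1/20$, the ratio is at most $2\sigma_j$.

For the second bound, let $\Delta$ denote the difference between $t$ and $0$. We have $\Delta y_0=0$ and $|\Delta y_j|\le2\lambda\gamma_j$ for $1\le j<K$. Also,

$$
\varepsilon\gamma_{j+1}=\gamma_j,\qquad \varepsilon|\Delta y_K|\le|y_{K-1}(t)|\le4\lambda\gamma_{K-1}.
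$$

So the numerator changes by at most $8\lambda\gamma_j$ and the denominator by at most $2\lambda\gamma_j$. Since $|m_j^+(0)|\le1$,

$$
|\Delta m_j^+|\le\frac{10\lambda\gamma_j}{1-4\lambda}\le\gamma_j .
$$

This proves (10).

**Derivatives.** The denominators never vanish, so $m_1(t)-m_1(0)$ is holomorphic on the disc and bounded there by $\sigma\varepsilon^{K-2}$. Cauchy's estimate on a circle of radius $1/(2\varepsilon)$ around $t\in[-1,1]$ gives

$$
|\partial_tm_1|\le2\sigma\varepsilon^{K-1},\qquad|\partial_t^2m_1|\le8\sigma\varepsilon^K .
$$

Together with $|m_{K-1}|\le2\sigma$, this is (5). ∎

## Appendix D. Lower bounds

Assume $e\le1/2$, so that $e\le2v$. The other case follows by exchanging the arms. Given $\|\tau\|_\infty\le1/2$, let $Y(0)=0$. Let $Y(1)\in\{-1,1\}$ have mean $\tau_{Z_T}$ conditional on all states and observations. Given $H$, a treated outcome is then a random sign with mean $\delta(H)=q(H)\tau$.

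We use two standard facts. The Kullback–Leibler (KL) divergence between random signs with means in $[-1/2,1/2]$ is at most $4/3$ times the squared difference of the means. If two data laws have KL divergence at most $1/2$, the minimax squared error is at least a constant times the squared distance between their targets (Tsybakov, 2009, Chapter 2).

Pair $\eta_t$ with the effects $\tau(t)=Du(t)/4$. Then $\delta_t=Dm_1/4$. Since $\sum_su_s(t)=\operatorname{tr}J_t=t$,

$$
\|\tau(t)-\tau(0)\|\ge D|t|/(4\sqrt K). \tag{11}
$$

The next day's sign has conditional mean $\varepsilon\lambda m_1$. By the chain rule and (5), the divergences between parameters $t$ and $0$ satisfy

$$
\mathrm{KL}(\text{one history})\le Ct^2T\kappa g^{2K},\qquad
\mathrm{KL}(\text{all data})\le Ct^2\big(M\kappa g^{2K}+nvD^2\kappa g^{2K-2}\big). \tag{12}
$$

### D.1 All estimators

*Proof of the lower bounds in Theorem 4.3.* Choose $t^2=c\min\{r^2,(nvD^2\kappa g^{2K-2})^{-1}\}$. Equations (11) and (12) give

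$$
R\ge c\min\{D^2r^2,(nv\kappa g^{2K-2})^{-1}\}. \tag{13}
$$

Next fix the HMM at $t=0$. Compare $\tau=0$ with $\tau=\gamma\Phi\mathbf e_{K-1}$, where $\gamma=c\min\{D,(nv\kappa)^{-1/2}\}$. The alternative has $\delta=\gamma m_{K-1}$, so by (5) the divergence is at most $Cnv\gamma^2\kappa$. Thus, even if $\eta$ is known, the risk is at least

$$
c\min\{D^2,(nv\kappa)^{-1}\}. \tag{14}
$$

The sum of the minima in (13) and (14) is at least the minimum in (3).

It remains to bound the risk for $\eta$. The moments $\sum_s\pi_su_s^j=(J_t^j)_{00}$ do not depend on $t$ for $j\le K$, since a closed walk from $0$ that uses the last diagonal entry has length at least $2K-1$. Write dots for derivatives at $t=0$. If $\dot\pi=0$, differentiating these moments gives a Vandermonde system that forces $\dot u=0$. This contradicts $\sum_s\dot u_s=1$.

Hence $\|\pi(t)-\pi(0)\|\ge c|t|$ for small $t$. Doeblin's contraction gives $\|\pi(t)-\pi(0)\|\le C\|P(t)-P(0)\|$. Taking $t=cr$ in the history bound of (12) proves the lower bound $cr^2$. ∎

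### D.2 Linear estimators

*Proof of the lower bounds in Theorem 4.4.* Since $R_{\rm lin}\ge R$, it suffices to obtain the term $D^2r^4$.

Let $z_s$ be the last coordinate of the unit eigenvector of $J_t$ for $u_s$. The second-order perturbation formula for a simple eigenvalue gives

$$
u_K''(t)=2\sum_{s<K}\frac{z_s^2z_K^2}{u_K-u_s}\ge c\qquad(|t|\le1).
$$

Use the three parameters $t\in\{-t_*,0,t_*\}$, with $t_*=c_1r$. Let $\mathcal D$ contain the histories, assignments and auxiliary randomness. For small $c_1$, (12) and Pinsker's inequality put each law of $\mathcal D$ within total variation $1/12$ of its law at $t=0$.

Fix $\mathcal D$, and let $w_i$ now denote the weights for coordinate $K$. The conditional mean of $\hat\tau_K$ is $\xi_t=w_0+\sum_iA_iw_i\delta_t(H_i)$. Its conditional mean squared error satisfies

$$
\mathcal L_t\ge\{\xi_t-\tau_K(t)\}^2+\tfrac34\sum_iA_iw_i^2 .
$$

Let $\mathcal L$ be the largest of the three values $\mathcal L_t$, and let $\Delta^2$ denote the second difference across the three parameters. By Cauchy–Schwarz and (5),

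$$
|\Delta^2\xi|\le C\sqrt{\mathcal L}\,\sqrt n\,Dt_*^2\sqrt\kappa\,g^K\le C\sqrt{\mathcal L},
$$

because $t_*\sqrt{n\kappa}\,g^K\le1$. Consequently,

$$
cDt_*^2\le\Delta^2\tau_K\le4\sqrt{\mathcal L}+|\Delta^2\xi|\le C\sqrt{\mathcal L}.
$$

So $\mathcal L\ge cD^2r^4$ for every $\mathcal D$. One of the three events $\{\mathcal L_t\ge cD^2r^4\}$ therefore has probability at least $1/3$ at parameter $0$. It has probability at least $1/4$ at its own parameter $t$, which proves the risk bound.

Given $\mathcal D$, the error is a constant plus a weighted sum of independent centered signs, each with variance at least $3/4$. Its fourth moment is therefore at most $C\mathcal L_t^2$. The Paley–Zygmund inequality gives the bound in probability. Whenever clipping changes $\hat\tau_K$, the remaining error is at least $D/2$, since $|\tau_K|\le D/2$. ∎

### D.3 The orthogonal correction

*Proof of Proposition 5.2.* Use the law at $t=0$, where the HMM is an interior point of $\mathcal H$. A null direction of $\mathcal I$ would leave every history probability unchanged to first order. This contradicts part 2 of Lemma B.1, so $\mathcal I$ is nonsingular.

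Since $\mathbb E[\psi\mid H]=0$, the two terms defining $\Sigma^\perp$ are uncorrelated. Cauchy–Schwarz against the score $\dot\eta^\top s^H$ gives

$$
\operatorname{tr}\Sigma^\perp\ge\frac{\|(vQ)^{-1}G_0\dot\eta\|^2}{\dot\eta^\top\mathcal I\dot\eta}.
$$

By (12), the denominator is at most $CT\kappa g^{2K}$.

For the numerator, $G_0\dot\eta=-v\,\mathbb E[q^\top\dot q\,\tau]$. Differentiating $\delta=q\tau$ then gives

$$
(vQ)^{-1}G_0\dot\eta=\dot\tau-Q^{-1}\mathbb E[q^\top\dot\delta].
$$

The last term is a least-squares coefficient vector. By (5), its norm is at most $\kappa^{-1/2}\|\dot\delta\|_{L_2}\le CDg^{K-1}$, with $C$ depending only on $K$. By (11), $\|\dot\tau\|\ge D/(4\sqrt K)$. For small $g_0$, the numerator is therefore at least $cD^2$.

Finally, $|Y-(A-e)q\tau|\le2$, so $\mathbb E[\psi\psi^\top]\preceq4vQ$. Hence $\Sigma^{\rm pl}\preceq4Q^{-1}/v$, which gives the second bound. ∎
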